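\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\val}{\mathsf{val}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\Low}{\mathsf{low}}
\newcommand{\High}{\mathsf{high}}
\newcommand{\Z}{\mathbb Z}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Solving Mean-Payoff Games with Few or Small Weights\\ in Sublinear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study the work space needed to solve a mean-payoff game on $n$ nodes that is given as a read-only input of length~$L$.
  Our main result is a deterministic algorithm that, for every fixed~$d$, computes the exact values and optimal strategies of games with at most $d$ distinct weights in space $O(n^{1-\varepsilon_d}\log^2 n+\log L)$, where $\varepsilon_d>0$.
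  The weights may be arbitrarily large.

  \quad We also solve games with integer weights of absolute value at most $W\le\sqrt n$ in space $O(n^{30/31}W^{2/31}\log^2 n)$, which yields an additive approximation scheme in strongly sublinear space for all mean-payoff games.
  For bipartite games, $n$ can be replaced outside the logarithms by the number of nodes of the player who owns fewer.
  The algorithms do not run in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
A mean-payoff game~\cite{EhrenfeuchtMycielski1979} consists of a directed graph whose edges carry integer weights and whose nodes are divided between players $0$ and~$1$.
A token travels through the graph forever, and the owner of the current node selects the next edge.
Player~$0$ wants the long-run average of the weights to be large, and player~$1$ wants it to be small.
The \emph{value} of a node is the average obtained under optimal play from that node.
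We say that an algorithm \emph{solves} the game if it outputs all values and an optimal positional strategy for each player.
Parity games form a special case: a parity game with $p$ priorities translates into a mean-payoff game with $p$ distinct weights~\cite{Jurdzinski1998}.

For decades the central question about these games was their time complexity.
Pseudo-polynomial algorithms for mean-payoff games were given by Zwick and Paterson~\cite{ZwickPaterson1996} and by Brim et al.~\cite{BrimEtAl2011}.
For parity games, Jurdzi\'nski, Paterson, and Zwick~\cite{JurdzinskiEtAl2008} reached time $n^{O(\sqrt n)}$ by searching exhaustively for small \emph{dominions}, which are regions that one player can win without leaving them.
Mnich, R\"oglin, and R\"osner~\cite{MnichEtAl2015} showed that the exponent need only depend on the number~$k$ of nodes of one player, and obtained time $n^{O(\sqrt k)}$.
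These bounds were superseded by quasi-polynomial algorithms for parity games~\cite{CaludeEtAl2017} and for mean-payoff games~\cite{OpenAI2026}.
Very recent preprints give strongly polynomial algorithms; see~\cite{Explicit2026} and the work of OpenAI on which it builds.

Much less is known about space.
The standard algorithms store a number, a move, or a membership bit for each node, and even trying all strategies in turn takes linear space.
Evaluating a monotone circuit is a mean-payoff game with weights $\pm1$, so the problem is $\mathsf P$-hard and polylogarithmic space is not expected.
On the other hand, Williams~\cite{Williams2025} showed, using the tree evaluation algorithm of Cook and Mertz~\cite{CookMertz2024}, that circuits with $n$ gates of bounded fan-in can be evaluated in space about $\sqrt n$.
This raises the question whether a game on a cyclic graph can be solved in polynomially less space than it takes to write down one strategy.

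\subsection{Our Contributions}
\label{sec:contributions}
We show that it can, if the weights are few or small.
Space is the number of bits on the work tapes of a deterministic Turing machine with read-only input and write-only output.
Throughout, $n$ is the number of nodes and $L$ is the length of the input.
We let $k=n$ in general.
If the game is bipartite, that is, if every edge joins nodes of different players, then $k$ may instead be taken to be the smaller of the two players' numbers of nodes.
There is no restriction on the number of edges.

\begin{theorem}
\label{thm:few}
  For every fixed $d$ there are a constant $\varepsilon_d>0$ and a deterministic algorithm that solves any mean-payoff game with at most $d$ distinct weights, written in binary, in space $O(k^{1-\varepsilon_d}\log^2 n+\log L)$.
\end{theorem}

For $k=n$ one can take $\varepsilon_d=1/(16^d\,d!)$.
Parity games with $d$ priorities are the case in which the weights are so far apart that the largest one on a cycle decides its sign.
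Theorem~\ref{thm:few} allows arbitrary ratios between the weights, and it finds the exact values in addition to their signs.

Our second result allows polynomially many distinct weights, provided that they are small.

\begin{theorem}
\label{thm:small}
  There is a deterministic algorithm that solves any mean-payoff game with integer weights in $[-W,W]$, where $1\le W\le\sqrt k$, in space $O(k^{30/31}W^{2/31}\log^2 n)$.
\end{theorem}

For $k=n$ this is strongly sublinear whenever $W\le n^{1/2-\delta}$ for a fixed $\delta>0$.
Rounding the weights gives a result for all games.

\begin{corollary}
\label{cor:approx}
  There is a deterministic algorithm that, given a mean-payoff game with rational weights in $[-1,1]$ and a rational $\varepsilon\in[2/\sqrt k,1]$, computes all values up to an additive error $\varepsilon$, together with $\varepsilon$-optimal positional strategies, in space $O(k^{30/31}\varepsilon^{-2/31}\log^2 n+\log L)$.
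\end{corollary}

We have not optimized the exponents.
An exponent below $1/2$ for weights $\pm1$ would improve the best known bound for circuit evaluation~\cite{Shalunov2025,Williams2025}.
Our only bound on the run time is exponential in the space.
We do not know whether games with unrestricted weights, or parity games with unrestricted priorities, can be solved exactly in strongly sublinear space.

\subsection{Detailed Comparison with Previous Work}
To our knowledge, no space bound of the form $n^{1-\Omega(1)}$ has been published for mean-payoff games, even for weights in $\{-1,0,1\}$ and even for deciding the sign of a value.
The space-efficient parity game solver of Jurdzi\'nski and Lazi\'c~\cite{JurdzinskiLazic2017} uses quasi-linear space.
The number of distinct weights was studied by Fijalkow, Gawrychowski, and Ohlmann~\cite{FijalkowEtAl2020} as a parameter for the run time of value iteration.

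Our theorems do not follow from the simulation of Williams~\cite{Williams2025}, which turns time $t$ on a multitape Turing machine into space $O(\sqrt{t\log t})$, or from its circuit version due to Shalunov~\cite{Shalunov2025}.
For a game with $m$ edges, the time bound of Brim et al.~\cite{BrimEtAl2011} for a single threshold is $O(mnW)$, and its square root is at least~$n$.
The strongly polynomial bounds in~\cite{Explicit2026} are much larger still.

We take two ideas from the subexponential algorithms.
One is to alternate an exhaustive search for small dominions with recursive calls that make large progress~\cite{JurdzinskiEtAl2008}.
The other is to measure a dominion by the nodes of only one player~\cite{MnichEtAl2015}.
We combine them with the interpolation step of Cook and Mertz~\cite{CookMertz2024}, which works in catalytic memory in the sense of Buhrman et al.~\cite{BuhrmanEtAl2014}.
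We also use a shifting argument in the style of Baker~\cite{Baker1994}, and we eliminate weights one at a time by simultaneous Diophantine approximation, as Frank and Tardos~\cite{FrankTardos1987} do.
Their approximation is so precise that rounding errors cannot add up to a whole unit along a cycle, and this precision would be too expensive here.
We use a much coarser one, and show that the accumulated error can be removed by guessing the solution at a sublinear number of nodes.

\section{Fundamental Properties of Games and Min-Max Systems}
\label{sec:properties}
A mean-payoff game $G=(V_0\uplus V_1,E,w)$ consists of a directed graph on $n\ge2$ nodes, without parallel edges and with an edge leaving every node, and a function $w:E\to\Z$.
Player~$i$ moves at the nodes in~$V_i$.
Player~$0$ maximizes, and player~$1$ minimizes, the limit inferior of the average weight of the first $j$ edges as $j\to\infty$.
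A \emph{positional strategy} $\sigma$ of player~$i$ selects one outgoing edge at each node of $V_i$.
Deleting the other edges that leave $V_i$ gives the graph $G_\sigma$.

We use the theorem of Ehrenfeucht and Mycielski~\cite{EhrenfeuchtMycielski1979} in the following form.
Every node $v$ has a value $\val(v)$, and there are positional strategies $\sigma_0$ and $\sigma_1$ such that, for all $v$, every cycle reachable from $v$ in $G_{\sigma_0}$ has mean weight at least $\val(v)$, and every cycle reachable from $v$ in $G_{\sigma_1}$ has mean weight at most $\val(v)$.
Such strategies are called \emph{optimal}.
It follows that $\val(v)$ is the mean of a simple cycle, that values do not decrease along edges of $G_{\sigma_0}$, and that they do not increase along edges of $G_{\sigma_1}$.

\medskip

Our algorithms work on systems of min-max equations~\cite{Gunawardena1994}.
A \emph{formula} is an expression of bounded depth built from $\min$ and $\max$ operations of any arity.
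Each of its \emph{leaves} is an integer constant or a term $x_u+w$, where $u$ is a variable and the integer $w$ is called a \emph{weight}.
Constants do not count as weights.
Formulas are monotone, and they have two further properties.
\begin{itemize}
  \item[(P1)] If a non-decreasing function is applied to the values of all leaves, then it is applied to the value of the formula.
  \item[(P2)] If all variables decrease by $\delta\ge0$, then the value of the formula decreases by at most $\delta$.
\end{itemize}
Let $\clip_{[a,a']}(s)=\max\{a,\min\{a',s\}\}$.
A \emph{system} $F$ has one equation $x_v=F_v(x)$ for each of its variables~$v$, where $F_v$ is a formula of the form $\clip_{[a,a']}(\cdots)$.
The interval $[a,a']$ is the same for all variables, and $a'-a$ is the \emph{width} of the system.
The \emph{dependency graph} has an arc $(v,u)$ of weight $w$ for each leaf $x_u+w$ of $F_v$.

We fix a number $\Lambda\ge n$ of size $n^{O(1)}$ that bounds the number of variables of every system we construct.
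This is possible because our bounds on these numbers do not depend on $\Lambda$.
As part of the definition of a system we require:
\begin{itemize}
  \item[(N)] No closed walk of length $1,\ldots,\Lambda$ in the dependency graph has weight zero.
\end{itemize}
Condition (N) is preserved when variables are replaced by constants, when formulas are clipped, and when all weights and constants are multiplied by a positive integer.
It yields the following standard comparison principle.

\begin{lemma}
\label{lem:compare}
  Let $F$ be a system, let $S$ be a set of variables, and let $y,z$ be integer vectors.
  Suppose that $y_v\le z_v$ for all $v\notin S$, and that $y_v\le F_v(y)$ and $F_v(z)\le z_v$ for all $v\in S$.
  Then $y\le z$.
  Moreover, $F$ has exactly one integer solution.
\end{lemma}
\begin{proof}
  Suppose that $\delta=\max_v(y_v-z_v)>0$, and let $v$ attain the maximum.
  Then $v\in S$.
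  Descend through $F_v$, choosing at each $\max$ a child that is largest under $y$, and at each $\min$ a child that is smallest under $z$.
  We arrive at a leaf $\lambda$ with $\lambda(y)\ge F_v(y)\ge y_v$ and $\lambda(z)\le F_v(z)\le z_v$.
  Hence $\lambda$ is a term $x_u+w$, the variable $u$ also attains the maximum, and $y_v=y_u+w$.
  Repeating this step leads to a simple cycle of weight zero, which contradicts~(N).

  A solution exists because $F$ is a monotone map of the integer points of a box into themselves.
  It is unique by the first statement, applied with $S$ the set of all variables.
\end{proof}

We write $x^*$ for the solution.
Let $B$ be such that the interval of $F$ lies in $[-B,B]$.
For an integer $t$, let $\Low(t)=\{v\mid x^*_v<t\}$ and $\High(t)=\{v\mid x^*_v>t\}$.
Let $x^{\uparrow t}$ be obtained from $x^*$ by raising the entries in $\High(t)$ to~$B$, and let $x^{\downarrow t}$ be obtained by lowering the entries in $\Low(t)$ to~$-B$.

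\begin{lemma}
\label{lem:cut}
  Suppose that all weights have absolute value at most $A$, and that $|x^*_v-t|>A$ for all~$v$.
  Then $F_v(x^{\uparrow t})=x^*_v$ for $v\in\Low(t)$, and $F_v(x^{\downarrow t})=x^*_v$ for $v\in\High(t)$.
\end{lemma}
\begin{proof}
  A leaf with a variable in $\High(t)$ exceeds $t$ under both $x^*$ and $x^{\uparrow t}$, and every other leaf has the same value under both.
  By (P1), $\min\{F_v(x^{\uparrow t}),t\}=\min\{x^*_v,t\}$.
  This gives the first claim, and the second is symmetric.
\end{proof}

\section{Reduction of Games to Systems}
\label{sec:reduction}
From now on, hidden constants may depend on the number $d$ in Theorem~\ref{thm:few}.
A \emph{word} is a number or string of $O(\log n)$ bits.
We first shrink the weights to words.

\begin{lemma}
\label{lem:compress}
  Let $G$ have at most $d$ distinct weights.
  In space $O(\log L)$ one can replace them by at most $d$ words in such a way that the optimal pairs of positional strategies do not change.
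  From such a pair, the values of $G$ can be computed in space $O(\log L)$.
\end{lemma}
\begin{proof}
  Frank and Tardos~\cite{FrankTardos1987} proved that for every $\gamma\in\mathbb Q^d$ and every positive integer $N$ there is a $\gamma'\in\Z^d$ with $\|\gamma'\|_\infty\le2^{4d^3}N^{d(d+2)}$ such that $\gamma\cdot z$ and $\gamma'\cdot z$ have the same sign for all $z\in\Z^d$ with $\|z\|_1<N$.
  We apply this to the vector of distinct weights and to $N=2n^2+1$.
  We find $\gamma'$ by trying all $\gamma'$ and all $z$.

  Comparing the means of two simple cycles $C$ and $C'$ amounts to finding the sign of $|C'|w(C)-|C|w(C')$, so the replacement preserves all such comparisons.
  For a pair $(\sigma_0,\sigma_1)$, let $C_v$ be the cycle that it produces from~$v$.
  The pair is optimal if and only if, for all $v$, the cycle $C_v$ has the least mean among the cycles reachable from $v$ in $G_{\sigma_0}$ and the greatest mean among those reachable in $G_{\sigma_1}$.
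  This condition is preserved.
  Finally, $\val(v)=w(C_v)/|C_v|$, and the numerator and denominator can be written out in logarithmic space.
\end{proof}

\begin{lemma}
\label{lem:game}
  Let $G$ have weights in $[-W,W]$, where $W\ge1$ is a word.
  For every fraction $\nu\in[-W,W]$ with denominator at most $n$, one can construct in logarithmic space a system $F^\nu$ with $k$ variables such that:
  \begin{itemize}
    \item[(a)] the values of $G$ and an optimal positional strategy of player~$0$ can be computed in logarithmic space from $G$ and the solutions of these systems;
    \item[(b)] if $G$ has $d$ distinct weights, then $F^\nu$ has at most $d(d+1)/2$, and at most $d$ if $k=n$;
    \item[(c)] the weights of $F^\nu$ are congruent to each other modulo a known positive word $U$, and have absolute value at most $6UW$.
  \end{itemize}
\end{lemma}
\begin{proof}
  Write $\nu=p/q$ in lowest terms with $q>0$, and let $\hat w(e)=(2\Lambda+1)(qw(e)-p)+1$.
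  A closed walk of length at most $2\Lambda$ has positive $\hat w$-weight if its mean under $w$ is at least $\nu$, and negative $\hat w$-weight otherwise.
  Let $A=\max_e|\hat w(e)|$ and $B=nA$.
  Let $O_v(x)$ be the maximum (for $v\in V_0$) or the minimum (for $v\in V_1$) of $x_u+\hat w(v,u)$ over all edges $(v,u)$.

  Let $I$ be the set of all nodes if $k=n$, and the smaller side of the bipartite game otherwise.
  Consider the equations
  \[
    x_v=\clip_{[-B,B]}(O_v(x))\quad(v\in I),\qquad\qquad x_v=O_v(x)\quad(v\notin I).
  \]
  Substituting those of the second kind into those of the first kind gives $F^\nu$.
  Its arcs correspond to edges of $G$, or to paths of two edges, so (N) and (b) hold.
  Statement (c) holds for $U=(2\Lambda+1)q$, since $A\le3UW$.

  Let $x^\nu$ be the solution, extended to all nodes by the equations of the second kind.
  We claim that
  \begin{equation}
  \label{eq:sign}
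    x^\nu_v\ge A\ \text{ if }\val(v)\ge\nu,\qquad\qquad x^\nu_v\le-A\ \text{ if }\val(v)<\nu .
  \end{equation}
  Let $\sigma_0$ be optimal and let $S=\{v\mid\val(v)\ge\nu\}$.
  In $G_{\sigma_0}$ no edge leaves $S$, and all cycles inside $S$ have positive $\hat w$-weight.
  For $v\in S$, let $y_v$ be $B$ plus the least $\hat w$-weight of a possibly empty walk from $v$ in $G_{\sigma_0}$.
  Let $y_v=-B$ outside~$S$.
  For $v\in S$ we have $A\le y_v\le B$, and $y_v\le y_u+\hat w(v,u)$ for every edge $(v,u)$ of $G_{\sigma_0}$.
  Hence $y_v\le O_v(y)$ on $S$.
  Using the same inequality along paths of one or two edges gives $y_v\le F^\nu_v(y)$ on $S\cap I$.
  Lemma~\ref{lem:compare} now yields $y\le x^\nu$ on $I$, and then also on $S\setminus I$.
  This proves the first half of \eqref{eq:sign}.
  The second half is symmetric.

  Thus $\val(v)$ is the largest $\nu$ with $x^\nu_v>0$.
  At $v\in V_0$, let $\sigma$ select the first edge that attains $O_v(x^\nu)$ for $\nu=\val(v)$.
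  Consider any edge $(v,u)$ of $G_\sigma$, and let $\nu=\val(v)$.
  As $x^\nu_v>-B$, we have $x^\nu_v\le O_v(x^\nu)\le x^\nu_u+\hat w(v,u)$.
  So $x^\nu_u\ge0$, and $\val(u)\ge\nu$ by \eqref{eq:sign}.
  Consequently all nodes of a cycle of $G_\sigma$ have the same value $\nu$.
  Summing the inequalities around the cycle shows that its mean is at least $\nu$.
  Hence $\sigma$ is optimal.
\end{proof}

An optimal strategy of player~$1$ is obtained by exchanging the players and negating the weights.
It therefore remains to solve systems.
All systems will have size $n^{O(1)}$, and all numbers in them will be words.

\section{Overview of the New Algorithms}
\label{sec:overview}
We cannot store the solution of a system, so we recompute its entries whenever they are needed.
For an iterative algorithm, this means that the space used by successive rounds adds up.
A search for a dominion with $\ell$ variables takes $\ell$ words, and $k/\ell$ successive searches would again take linear space.
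In Sect.~\ref{sec:dominions} we show that the $\ell$ words need to be paid only about once for every $b$ variables found, where $b$ is much larger than~$\ell$.
The price is an array with room for about $b$ variables, which all levels of the recursion share.
This already solves systems whose weights have the same sign (Sect.~\ref{sec:simple}).

For general weights we alternate between two reductions.
The first one (Sect.~\ref{sec:narrow}) reduces the width of a system to a small multiple of its largest weight.
We cut the number line into zones and guess the few entries of $x^*$ that lie near a cut.
Then we determine the zones from the bottom to the top.
A sparsely populated stretch of zones is a small dominion.
A crowded zone is isolated by removing everything above it in a second loop, which runs from the top to the bottom and uses small dominions of the other player.

The second reduction (Sect.~\ref{sec:lift}) removes a weight from a narrow system.
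After scaling, every weight is close to a multiple of a unit $U$, and one non-zero weight is an exact multiple.
We make one copy of each variable for each multiple of $U$ in its range, so that only the remainders are left as weights.
This would be faithful if adding a remainder never caused a carry.
For a suitable offset, carries can occur at only a few variables, and we guess their values.

Guessing always means trying all possibilities.
Since the solution of a system is unique, we can recognize success by substituting the result into the equations.

\section{Finding Small Dominions}
\label{sec:dominions}
Fix an integer $b\ge1$.
We set aside a \emph{shared array} of $O(b\log n)$ cells, each of which holds a residue modulo a sufficiently large number $M=n^{O(1)}$.
It occupies $O(b\log^2n)$ bits.

A \emph{procedure} reads its input through an oracle, receives a query of $O(1)$ words, and returns a word.
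It has private memory, and it may change the shared array.
It must answer correctly for every initial content of the array, and it must restore this content before it returns.
It has \emph{cost} $C$ if it uses at most $C\log^2n$ bits of private memory, including the memory of its recursive calls but not that of the input oracle.
To \emph{compute} a set or a vector means to answer queries for its entries.

We use three rules.
A logarithmic-space computation has cost $O(1)$.
Trying all strings of $s$ words adds $O(s)$ to the cost.
Finally, if the input of one procedure is computed by another, then their costs add, up to $O(1)$.
The last rule holds even if the first procedure reads its input while the array is changed, because the second procedure works for any content and restores it.

Let $X$ be a set of \emph{items}, each encoded by a word.
An \emph{$\ell$-test} on $X$, with an argument $a$ of $O(1)$ words, asks whether there is a \emph{witness} $z$ of $O(\ell)$ words that makes a fixed deterministic logarithmic-space machine accept.
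This machine has read access to the input, to $a$ and $z$, and to the characteristic vector of $X$.
The typical test asks whether a given variable lies in a dominion of size at most $\ell$.

\begin{lemma}
\label{lem:chain}
  Let $\emptyset=X_0\subseteq X_1\subseteq\dots\subseteq X_R$ be sets of items with $|X_R|\le K$, where $R$ and $\ell\ge1$ are words.
  Suppose that a procedure of cost $C$ decides, given $i$ and $v$, whether $v\in X_{i+1}$, if it may query membership in $X_i$ and a fixed $\ell$-test on $X_i$ free of charge.
  Then $X_R$ can be computed with cost
  \[
    O\big(R(C+1)+\ell\,(K/b+1)\big).
  \]
\end{lemma}
\begin{proof}
  We define two mutually recursive procedures.
  The procedure $\textbf{member}(i+1,v)$ runs the given procedure, and answers its queries by calling $\textbf{member}(i,\cdot)$ and $\textbf{test}(i,\cdot)$.
  It remains to describe $\textbf{test}(i,a)$.

  \emph{Recent items.}
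  Let $s=s(i)\le i$ be the least index with $|X_i|-|X_s|\le b$.
  Let $y$ be the bit string that lists the items of $X_i\setminus X_s$ in increasing order in $b$ slots.
  Unused slots hold a code that belongs to no item.
  We can find $s$, and any bit of $y$, with $O(1)$ counters and calls to $\textbf{member}(j,\cdot)$ for $j\le i$.

  \emph{A polynomial that counts witnesses.}
  Introduce one indeterminate $Y_{r,j}$ for bit $j$ of slot $r$.
  For an item $v$ with bits $v_j$, let
  \[
    \xi_v(Y)=[v\in X_s]+\sum_{r=1}^b\prod_j\big(v_jY_{r,j}+(1-v_j)(1-Y_{r,j})\big),
  \]
  where $[\cdot]$ is the indicator of a condition.
  Then $\xi_v(y)=[v\in X_i]$.

  We may assume that all witnesses have the same length $m=O(\ell\log n)$, and that the machine has a single accepting configuration, which it never leaves.
  Let $T=n^{O(1)}$ be a power of two that bounds its number of configurations.
  For a fixed witness $z$, consider its transition matrix.
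  In a configuration that reads the bit of item $v$, give weight $\xi_v(Y)$ to the transition for the answer $1$, and weight $1-\xi_v(Y)$ to the transition for the answer $0$.
  In any other configuration, give weight $1$ to the transition that the machine takes.
  Let $f_z(Y)$ be the entry of the $T$-th power of this matrix that leads from the initial to the accepting configuration, and let $f=\sum_zf_z$.

  The integer polynomial $f$ has degree at most some known $\Delta=n^{O(1)}$, and $f(y)$ is the number of accepted witnesses.
  As $0\le f(y)\le2^m$, the test succeeds if and only if $f(y)$ is non-zero modulo one of the first $m+1$ primes greater than $\Delta+1$.
  These primes are words, and we treat them one at a time.

  Let $q$ be one of them.
  At a point stored in the shared array, $f$ can be evaluated modulo $q$ with $O(m+\log^2n)$ private bits.
  We enumerate $z$ and compute $f_z$ by recursive squaring, as in Savitch's algorithm~\cite{Savitch1970}.
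  The only recursive calls made during this evaluation are to $\textbf{member}(s,\cdot)$.

  \emph{Evaluation at $y$.}
  We add a common shift to all cells so that each of them holds a number below $q\lfloor M/q\rfloor$ (cf.~\cite{CookPyne2025}).
  Each cell rules out fewer than $q$ shifts, so a suitable one exists when $M$ exceeds $q$ times the number of cells.
  We can now compute with the remainders of the cells modulo $q$ and leave the quotients unchanged.
  Let $\tau$ be the vector of the first $|y|$ remainders.

  The next step is that of Cook and Mertz~\cite{CookMertz2024}.
  The polynomial $\omega\mapsto f(y+\omega\tau)$ has degree at most $q-2$ and constant term $f(y)$.
  Since $\sum_{\omega=1}^{q-1}\omega^j\equiv0\pmod q$ for $1\le j\le q-2$, we have
  \[
    f(y)\equiv-\sum_{\omega=1}^{q-1}f(y+\omega\tau)\pmod q .
  \]
  For each $\omega$ we multiply the remainders by $\omega$, add $y$ one bit at a time, evaluate $f$ and add the result to a private sum, subtract $y$, and divide by $\omega$.
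  At the end we undo the shift.
  This restores the array.
  Note that no witness is stored while the bits of $y$ are being computed.

  \emph{Cost.}
  Let $S_i$ be the largest cost of $\textbf{member}(j,\cdot)$ for $j\le i$, with $S_0=0$.
  For some constant $c$,
  \[
    S_{i+1}\le C+c+\max\{S_i,\ c\ell+S_{s(i)}\}.
  \]
  If $s(i)\ge1$, then $|X_{s(i)-1}|<|X_i|-b$ by the choice of $s(i)$.
  Induction therefore gives $S_i\le i(C+c)+c\ell\,(1+|X_{i-1}|/b)$ for all $i\ge1$.
\end{proof}

\section{A Simple Algorithm for Weights of One Sign}
\label{sec:simple}
Our base case is a variant of Knuth's generalization of Dijkstra's algorithm~\cite{Knuth1977}.
A \emph{record} is an item that consists of a variable and a value in $[-B,B]$.

\begin{lemma}
\label{lem:base}
  A system with at most $K$ variables whose weights are all non-negative, or all non-positive, can be solved with cost $O(K/\sqrt b+\sqrt b)$.
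\end{lemma}
\begin{proof}
  By negating all numbers and exchanging $\min$ and $\max$, we may assume that the weights are non-negative.
  Suppose that the correct values of some variables have been recorded, and let $S\ne\emptyset$ be the set of the others.
  Let $z$ be equal to $x^*$ outside $S$ and to $B$ on~$S$.
  Let $v$ be the first variable of $S$ that minimizes $F_v(z)$, and let $\mu=F_v(z)\le B$.
  We claim that $x^*_v=\mu$, so that we can record $(v,\mu)$ next.

  Monotonicity gives $x^*_v\le\mu$.
  Let $y$ be equal to $x^*$ outside $S$ and to $\mu$ on~$S$.
  Every leaf with a variable in $S$ is at least $\mu$ under both $y$ and $z$.
  By (P1), $\min\{F_u(y),\mu\}=\min\{F_u(z),\mu\}=\mu$ for all $u\in S$.
  Lemma~\ref{lem:compare} gives $y\le x^*$, which proves the claim.

  Let $\ell=\lceil\sqrt b\rceil$, and let $X_i$ consist of the first $i\ell$ records produced by this rule, or of all records if there are fewer.
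  Whether a record is among the next $\ell$ after $X_i$ is an $\ell$-test on $X_i$.
  The witness lists the records up to the one in question, and the machine checks each application of the rule.
  Now apply Lemma~\ref{lem:chain} with $R=\lceil K/\ell\rceil$ and $C=O(1)$.
\end{proof}

\section{New Algorithms for Solving Systems}
\label{sec:algorithms}

\subsection{Reducing the Width}
\label{sec:narrow}

\begin{lemma}
\label{lem:narrow}
  Let $g,h,A$ be positive integers.
  Let $F$ be a system with $K\le gb$ variables whose weights have absolute value at most $A$.
  Suppose that systems of width $6ghA$ with at most $K$ variables, all of whose weights occur in $F$, can be solved with cost $C$.
  Then $F$ can be solved with cost $O\big(b/h+g^6h^3(C+1)\big)$.
\end{lemma}

We first describe the algorithm.
Let
\[
  D=3ghA,\qquad \ell_1=\Big\lceil\frac b{gh}\Big\rceil,\qquad \ell_2=\Big\lceil\frac b{g^3h^2}\Big\rceil,\qquad R_1=2g^2h+1,\qquad R_2=2g^4h^2+1 .
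\]
For an offset $\beta\in\{0,\ldots,D-1\}$, the \emph{cuts} are the numbers in $\beta+D\Z$ from the largest one below $-B$ to the smallest one above $B$.
Any fixed entry of $x^*$ is within distance $A$ of a cut for at most $2A+1\le D/(gh)$ offsets.
So for some offset, at most $K/(gh)\le b/h$ entries are that close to a cut.
We guess such an offset, these variables, and their values, and we replace the variables by constants.
Below, $F$ and $x^*$ refer to the remaining system.
If the guess is right, then Lemma~\ref{lem:cut} applies to every cut.

An \emph{$\ell$-schedule} is an increasing sequence of cuts in which any two consecutive members $t'<t$ satisfy $t=t'+D$ or $|\Low(t)\setminus\Low(t')|\le\ell$.
Between any two cuts there is an $\ell$-schedule with at most $2K/\ell+1$ steps.
Indeed, in a shortest schedule any two consecutive steps together pass more than $\ell$ variables, as otherwise they could be merged.
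We guess an $\ell_1$-schedule with at most $R_1$ steps from the lowest to the highest cut.

The algorithm follows this schedule and builds a set $X$ of records.
At a step from $t'$ to $t$ it uses the following notions, in which $Y$ is a set of unrecorded variables.
\begin{itemize}
  \item A \emph{min-dominion} is a set $S$ of at most $\ell_1$ unrecorded variables, together with values $y_v\in[-B,B]$, such that $F_v(y)\le y_v<t$ for all $v\in S$.
  Here $y$ is extended by the recorded values, and by $B$ on all other variables.
  \item A \emph{max-dominion over $Y$} is a set $S$ of at most $\ell_2$ unrecorded variables outside $Y$, together with values $y_v\in[-B,B]$, such that $t<y_v\le F_v(y)$ for all $v\in S$.
  Here $y$ is extended by $B$ on $Y$, and by $-B$ on all other variables.
  \item The \emph{narrow system} for $Y$ is defined if $t=t'+D$.
  It is obtained by replacing the recorded variables by their values, replacing those in $Y$ by $B$, and clipping the formulas of all others to $[t',t+D]$.
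  Its width is $2D=6ghA$.
  We write $y^Y$ for its solution, extended by the substituted constants.
\end{itemize}
Algorithm~\ref{alg:wide} gives the pseudocode.
The sets $X$ and $Y$ are never stored; they are accessed through Lemma~\ref{lem:chain}.

\begin{algorithm}[ht]
 \caption{$\textbf{solve-wide}(F)$}
 \label{alg:wide}
 \begin{algorithmic}[1]
  \Require A system $F$ as in Lemma~\ref{lem:narrow}.
  \Ensure The solution of $F$.
  \For{each guess of $\beta$, of at most $b/h$ variables with values, and of cuts $t_0<\dots<t_R$ with $R\le R_1$}
    \State Substitute the guessed values; $X\leftarrow\emptyset$.
    \For{$(t',t)=(t_0,t_1),\ldots,(t_{R-1},t_R)$}
      \If{$t>t'+D$}
        \State Record every variable that lies in a min-dominion, with the least value it has in one.\label{line:small}
      \Else
        \State $Y\leftarrow\emptyset$\label{line:start}
        \For{$R_2$ rounds}
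          \State Add to $Y$ all variables in max-dominions over $Y$, and all unrecorded $v$ with $y^Y_v>t$.\label{line:grow}
        \EndFor
        \State Record $(v,y^Y_v)$ for every unrecorded $v\notin Y$.\label{line:zone}
      \EndIf
    \EndFor
    \If{the guessed and recorded values form a solution of the original system}
      \State \Return this solution
    \EndIf
  \EndFor
 \end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
  Whatever the algorithm returns is the unique solution.
  It suffices to show that a right guess succeeds, and to bound the cost for all guesses.
  For a right guess we prove that, on reaching a cut $t$, the set $X$ consists of the records $(v,x^*_v)$ with $v\in\Low(t)$.
  This holds at the lowest cut.
  Assume that it holds at $t'$, and let $Z=\Low(t)\setminus\Low(t')$.

  \emph{The case $t>t'+D$.}
  Here $|Z|\le\ell_1$.
  By Lemma~\ref{lem:cut}, $Z$ with the values $x^*$ is a min-dominion.
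  By Lemma~\ref{lem:compare}, every min-dominion $(S,y)$ satisfies $x^*\le y$, and hence $S\subseteq Z$.
  So line~\ref{line:small} records exactly the variables of $Z$, with their correct values.

  \emph{The case $t=t'+D$.}
  Since $t'\le B$ and $t\ge-B$, all entries of $y^Y$ lie in $[-B,B]$.

  We first show that line~\ref{line:grow} preserves $Y\subseteq\High(t)$.
  For a max-dominion $(S,y)$, apply Lemma~\ref{lem:compare} to the vectors $y$ and $x^{\uparrow t}$ and the set $S\cap\Low(t)$.
  Its hypotheses hold by Lemma~\ref{lem:cut}, and because $y=-B$ on $\Low(t)\setminus S$.
  We get $y\le x^{\uparrow t}$, so $S$ does not meet $\Low(t)$.
  Similarly, apply the lemma to $y^Y$ and $x^{\uparrow t}$ and the set $\{v\in Z\mid y^Y_v>t'\}$.
  On this set we have $y^Y_v\le F_v(y^Y)$, and outside it $y^Y\le x^{\uparrow t}$ holds directly.
  Hence $y^Y_v<t$ for all $v\in\Low(t)$.

  Next we show that $Y$ grows quickly.
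  Fix an $\ell_2$-schedule with at most $R_2$ steps from $t$ to the highest cut.
  Let $s'<s$ be consecutive in it, and suppose that $\High(s)\subseteq Y$.
  We claim that the next round adds all of $Z'=\High(s')\setminus Y$.

  If $|Z'|\le\ell_2$, then $Z'$ with the values $x^*$ is a max-dominion over $Y$.
  This follows from Lemma~\ref{lem:cut}, because the extended vector is at least $x^{\downarrow s'}$.
  Otherwise $s=s'+D$.
  Obtain $y$ from $x^{\downarrow s'}$ by subtracting $s'-t\ge0$ from every entry.
  For $v\in Z'$ we have $t<y_v<t+D$, and $y_v\le F_v(y)$ by Lemma~\ref{lem:cut} and (P2).
  Let $S=\{v\in Z'\mid y^Y_v<t+D\}$.
  Then $F_v(y^Y)\le y^Y_v$ on $S$.
  Outside $S$ we have $y\le y^Y$, since $y^Y=t+D$ on $Z'\setminus S$, since $y^Y=B$ on $Y$, and since $y\le-B$ on $\Low(s')$.
  Lemma~\ref{lem:compare} gives $y^Y_v\ge y_v>t$ on $Z'$, as claimed.

  No entry of $x^*$ lies above the highest cut.
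  So after $R_2$ rounds we have $Y=\High(t)$.
  The narrow system then has the variables $Z$, and by Lemma~\ref{lem:cut} the restriction of $x^*$ solves it.
  Thus line~\ref{line:zone} records the correct values.

  \emph{Cost.}
  For every guess, right or wrong, the narrow systems satisfy (N), and $X$ and $Y$ only grow and have at most $K$ items each.
  Membership in a max-dominion is an $\ell_2$-test on $Y$, where $X$ is regarded as part of the input.
  By Lemma~\ref{lem:chain}, lines~\ref{line:start}--\ref{line:zone} have cost
  \[
    C_1=O\big(R_2(C+1)+g\ell_2\big)=O\big(g^4h^2(C+1)+b/(g^2h^2)\big),
  \]
  if access to $X$ is free.
  Whether a variable has a given value in some min-dominion is an $\ell_1$-test on $X$.
  A second application of Lemma~\ref{lem:chain} computes the final set $X$ with cost
  \[
    O\big(R_1(C_1+1)+g\ell_1\big)=O\big(g^6h^3(C+1)+b/h\big).
  \]
  The guess adds $O(b/h+R_1)$, and the final check adds $O(1)$.
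\end{proof}

\subsection{Replacing Weights by Remainders}
\label{sec:lift}

\begin{lemma}
\label{lem:lift}
  Let $F$ be a system of width $H$ with at most $K$ variables, and let $U\ge1$ and $Q\ge2$ be integers.
  Suppose that every weight is given in the form $w=U\cdot m(w)+\theta(w)$, with integers $m(w)$ and $\theta(w)$ such that $|\theta(w)|\le U/Q$.
  Suppose also that systems with at most $K(H/U+2)$ variables, all of whose weights are among the numbers $\theta(w)$, can be solved with cost $C$.
  Then $F$ can be solved with cost $C+O(K/Q+1)$.
\end{lemma}
\begin{proof}
  Let $\eta=\lfloor U/Q\rfloor$.
  For an offset $\alpha\in\{0,\ldots,U-1\}$, call a variable $u$ \emph{critical} if the remainder of $x^*_u-\alpha$ modulo $U$ is less than $\eta$ or at least $U-\eta$.
  Each variable is critical for $2\eta$ offsets, so for some offset at most $2K/Q$ variables are critical.
  We guess this offset, the critical variables, and their values, and we replace these variables by constants.
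  For a right guess, all remaining variables $u$ and all weights $w$ have the following property:
  \begin{equation}
  \label{eq:carry}
    x^*_u-\alpha\ \text{ and }\ x^*_u-\alpha+\theta(w)\ \text{ lie in the same interval }[jU,(j+1)U),\ j\in\Z .
  \end{equation}

  \emph{The new system.}
  Let $J$ be the set of numbers $\lfloor(s-\alpha)/U\rfloor$, where $s$ ranges over the interval of $F$.
  Then $|J|\le H/U+2$.
  We create a variable $(v,j)$ for each remaining variable $v$ and each $j\in J$.
  Its formula is obtained from $F_v$ by changing the leaves.
  Define the \emph{ideal value} of a leaf $\lambda$ in this formula to be $\lambda(x^*)-\alpha-jU$.
  From the numbers in $F$ we can compute a word $\Omega$ that bounds the absolute value of every ideal value.
  We replace a constant $\kappa$ by $\kappa-\alpha-jU$.
  We replace a leaf $x_u+w$, with $j'=j-m(w)$, by
  \[
    z_{u,j'}+\theta(w)\ \text{ if }j'\in J,\qquad\quad \Omega\ \text{ if }j'<\min J,\qquad\quad -\Omega\ \text{ if }j'>\max J .
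  \]
  Finally we clip the formula to $[-\Omega,\Omega]$.
  Call the result $\hat F$.

  A closed walk in the dependency graph of $\hat F$ projects to a closed walk of the same length for $F$.
  Along it the numbers $m(w)$ sum to zero, so the two walks have the same weight.
  Hence $\hat F$ satisfies (N), whether or not the guess is right.
  Let $\hat z$ be its solution.

  \emph{Recovering $x^*$.}
  Assume that the guess is right, and let $z^*_{v,j}=x^*_v-\alpha-jU$.
  By (P1), this is the value of the formula of $(v,j)$, before the final clipping, when all leaves take their ideal values.
  In particular $|z^*_{v,j}|\le\Omega$.
  Consider the non-decreasing functions
  \[
    \varphi^+(s)=s+\Omega\cdot[s\ge U],\qquad\qquad\varphi^-(s)=s-\Omega\cdot[s<0],
  \]
  and obtain $z^+$ and $z^-$ by applying them to each entry of $z^*$.
  We claim that a leaf with ideal value $s$ has value at most $\varphi^+(s)$ under $z^+$, and at least $\varphi^-(s)$ under $z^-$.
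  \begin{itemize}
    \item A leaf that comes from a constant has value $s$.
    \item A leaf $z_{u,j'}+\theta(w)$ has $s=z^*_{u,j'}+\theta(w)$.
    By \eqref{eq:carry}, its value under $z^\pm$ is exactly $\varphi^\pm(s)$.
    \item If $j'<\min J$, then $x^*_u-\alpha-j'U\ge U$, and so $s\ge U$ by \eqref{eq:carry}.
    Hence $\varphi^-(s)\le\Omega\le\varphi^+(s)$.
    \item If $j'>\max J$, then likewise $s<0$, and $\varphi^-(s)\le-\Omega\le\varphi^+(s)$.
  \end{itemize}
  Now (P1) and monotonicity give $\hat F(z^+)\le z^+$ and $z^-\le\hat F(z^-)$.
  The final clipping does not affect these inequalities, because $z^+\ge-\Omega$ and $z^-\le\Omega$.
  By Lemma~\ref{lem:compare}, $z^-\le\hat z\le z^+$.

  It follows that $\hat z_{v,j}<0$ if $z^*_{v,j}<0$, that $\hat z_{v,j}\ge U$ if $z^*_{v,j}\ge U$, and that $\hat z_{v,j}=z^*_{v,j}$ otherwise.
  So exactly one $j\in J$ satisfies $0\le\hat z_{v,j}<U$, and for this index $x^*_v=\alpha+jU+\hat z_{v,j}$.

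  For each guess we try to decode a vector by this rule, and we accept it if, together with the guessed values, it solves $F$.
  The guess takes $O(K/Q+1)$ words.
  Constructing $\hat F$, decoding, and checking take logarithmic space.
\end{proof}

\section{Analysis of the Space}
\label{sec:analysis}
We combine the two reductions by means of Dirichlet's approximation theorem: for real numbers $\rho_1,\ldots,\rho_r$ and a positive integer $Q$, there is an integer $c$ with $1\le c\le Q^r$ such that every $c\rho_i$ is within $1/Q$ of an integer.
In our applications $Q^r$ is a word, so $c$ can be found by exhaustive search.
Multiplying all weights and constants of a system by $c$ multiplies its solution and its width by $c$.

Define $a_1=1$, and $a_d=11d\,a_{d-1}+9$ for $d\ge2$.
By induction, $a_d\le16^{d-1}d!$.

\begin{lemma}
\label{lem:recurrence}
  Let $d\ge1$ be fixed and let $g\ge2$ be a word.
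  A system with $K\le gb$ variables and at most $d$ distinct non-zero weights can be solved with cost $O(b/g+g^{a_d}\sqrt b)$.
\end{lemma}
\begin{proof}
  If there is at most one non-zero weight, then Lemma~\ref{lem:base} applies.
  Otherwise let $A$ be the largest absolute value of a weight, and fix a weight $w_0$ with $|w_0|=A$.
  We use Lemma~\ref{lem:narrow} with $h=g$, and so we have to solve systems of width $6g^2A$.

  Let $Q=g^{11}$ and $U=A$.
  Dirichlet's theorem, applied to the ratios $w/A$ for the non-zero weights $w\ne w_0$, gives a $c\le Q^{d-1}$ such that every $cw$ is within $U/Q$ of a multiple of $U$.
  The numbers $cw_0$ and $0$ are multiples of $U$, so at most $d-1$ distinct non-zero remainders occur.
  We multiply the narrow system by $c$ and apply Lemma~\ref{lem:lift}.
  The resulting systems have at most
  \[
    gb\,(6g^2c+2)\le g^6cb\le g^{11d}b
  \]
  variables.
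  We solve them by induction, with $g^{11d}$ in place of $g$ and with the same shared array.
  Since $K/Q\le b/g^{10}$, a narrow system can be solved with cost
  \[
    C=O\big(b/g^{10}+g^{11d\,a_{d-1}}\sqrt b\big).
  \]
  By Lemma~\ref{lem:narrow}, the total cost is $O(b/g+g^9(C+1))=O(b/g+g^{a_d}\sqrt b)$.

  The two reductions are nested fewer than $d$ times.
  Hence all formulas have bounded depth, all numbers are words, and no system has more than $g^{a_d}b$ variables.
\end{proof}

We can now prove our main results.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
  By Lemmas~\ref{lem:compress} and~\ref{lem:game}, with $O(\log L)$ additional bits it suffices to solve systems with $k$ variables and at most $d'=d(d+1)/2$ distinct weights.
  Let $\varepsilon=1/(2a_{d'}+1)$, let $g=1+\lfloor k^\varepsilon\rfloor$, and let $b=\lceil k/g\rceil=O(k^{1-\varepsilon})$.
  Since $a_{d'}\varepsilon=(1-\varepsilon)/2$, the cost in Lemma~\ref{lem:recurrence} is $O(k^{1-\varepsilon})$.
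  The private memory and the shared array therefore take $O(k^{1-\varepsilon}\log^2n)$ bits together.
  For $k=n$ we may take $d'=d$, and then $\varepsilon\ge1/(16^dd!)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
  We may assume that $W$ is an integer.
  By Lemma~\ref{lem:game}, it suffices to solve systems with $k$ variables whose weights are all congruent to one number $e$ modulo $U$ and have absolute value at most $A=6UW$.
  Let $g=1+\lfloor(k/W^2)^{1/31}\rfloor\ge2$ and $b=\lceil k/g\rceil$.
  We use Lemma~\ref{lem:narrow} with $h=1$, and so we have to solve systems of width $36gUW$.

  Let $Q=g^7$, and choose $c\le Q$ such that $ce$ is within $U/Q$ of a multiple of $U$.
  After multiplication by $c$, all weights can be given the same remainder $\theta$, with $|\theta|\le U/Q$.
  Lemma~\ref{lem:lift} leads to systems with at most $k(36gcW+2)=O(g^9Wb)$ variables and the single weight $\theta$.
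  These are solved by Lemma~\ref{lem:base}.
  Hence a narrow system can be solved with cost $O(b/g^6+g^9W\sqrt b)$, and the total cost is $O(b+g^{15}W\sqrt b)$.

  We have $b=O(k/g)$ and $g^{31/2}=O(\sqrt k/W)$.
  So the cost is $O(k/g)=O(k^{30/31}W^{2/31})$.
  Multiplying by $\log^2n$ and adding the shared array gives the claimed bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
  Let $W=\lceil1/\varepsilon\rceil\le2/\varepsilon\le\sqrt k$.
  In space $O(\log L)$ we round each weight to a nearest multiple of $1/W$.
  This changes the payoff of every play, and hence every value, by at most $\varepsilon/2$.
  An optimal strategy of the rounded game therefore guarantees the original value up to $\varepsilon$.
  We multiply the rounded weights by $W$ and apply Theorem~\ref{thm:small}.
\end{proof}

\end{document}
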